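# SHIFT ONCE, SAMPLE OPTIMALLY: FINITE-CACHE THEORY OF AMORTIZED DIFFUSION COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized composition estimates the clean prediction of a composed distribution from $M$ cached anchors and one call to a reference diffusion model. Its known guarantee is a central limit theorem at a fixed time and state, which does not control the generated samples. We prove a bound for every cache size, covering both the prediction and its Jacobian, with absolute constants. Smoothness is required only of the log-ratio between reference and target. To exploit smoothness beyond Lipschitz continuity, we move the single reference call to a shifted input. At small noise level $\sigma$, this reduces the asymptotic variance of the optimal scalar correction by a factor of order $\sigma^{2s-2}$ when the log-ratio is $s$-smooth, $1<s\le2$. For all $0<s\le2$ and supports of intrinsic dimension $k>2+s$, the resulting probability flow has total variation error $O(M^{-s/k})$. This bound has no logarithmic factor and does not depend on the ambient dimension. It is minimax optimal, even among procedures that know the reference distribution completely.

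## 1 INTRODUCTION

Products of experts and classifier-free guidance both ask for samples from a distribution

$$\pi(x)\propto F\big[q^{(1)}(x),\dots,q^{(I)}(x)\big]\tag{1}$$

built from pretrained diffusion models. Accurate samplers for (1) call every model at every step. AmCo (Anonymous, 2026) runs such a sampler only $M$ times and caches the results. It then predicts with a weighted average of these anchors, corrected by one reference model with a scalar coefficient $\lambda$.

Theorem 1 of that work shows that, at a fixed time and state, $\sqrt M$ times the prediction error converges to $\mathcal N(0,\Sigma^\lambda)$. Its Theorem 2 identifies the best $\lambda$. A sampler, however, keeps $M$ fixed while the noise tends to zero. It therefore always reaches noise levels at which the weights degenerate and the limit theorem gives no information. A deterministic sampler also needs control of the derivative of the error.

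How accurately, then, can a cache of size $M$ reproduce the target? We determine the answer up to a constant for log-ratios of smoothness $s\le2$ on supports of dimension $k>2+s$. The main observation is that, with $\lambda=1$, the errors of the target and reference estimators cancel up to the local oscillation of the log-ratio. This remains true after the weights have degenerated. Shifting the input of the reference model also removes the linear part of that oscillation.

Our contributions are:

- A non-asymptotic bound on the corrected predictor and its Jacobian, with no moment condition on the importance weights and no density assumption (Theorem 1).
- A one-call correction whose small-noise asymptotic variance is of smaller order than $\min_\lambda\operatorname{tr}\Sigma^\lambda$ (Theorem 2).
- Matching upper and lower bounds of order $M^{-s/k}$ for the generated distribution (Theorem 3), and a finite-step version of the upper bound (Corollary 4).

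## 2 Background and Problem Setup

### 2.1 Stochastic Interpolants

The target and the reference share the interpolant $X_t=\alpha_tZ+\beta_tX_0$. Dividing by $\beta_t$ and setting $\sigma=\alpha_t/\beta_t$, we work with

$$Y=X+\sigma Z,\qquad X\sim\pi,\quad Z\sim\mathcal N(0,I_d).$$

Let $\varphi_\sigma$ be the density of $\sigma Z$ and $p_\sigma$ that of $Y$. Put $W(x,y)=\varphi_\sigma(y-x)/p_\sigma(y)$. The posterior given $Y=y$ is $\nu(dx)=W(x,y)\pi(dx)$.

We write $\mu(f)=\int f\,d\mu$, so the clean prediction is $m^\pi_\sigma(y)=\nu(x)$. Its Jacobian is $\operatorname{Cov}\nu/\sigma^2$. The flow $dy/d\sigma=(y-m^\pi_\sigma(y))/\sigma$ has marginals $p_\sigma$, and DDIM is its Euler scheme. The tilt of $\mu$ by $h$ is $\mu^h=e^h\mu/\mu(e^h)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

### 2.2 Compositional Sampling

Let $q=q^{(i)}$ be the reference, with exact clean prediction $m^q_\sigma$. Write

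$$q(dx)\propto e^{g(x)}\pi(dx).\tag{2}$$

For (1), $g=\log q^{(i)}-\log F[q^{(1)},\dots,q^{(I)}]$. We use only (2), so both measures may be singular. Let $S$ be their common support.

**Assumption A (Smooth log-ratio).** There are $s\in(0,2]$, $L>0$ and $b:S\to\mathbb R^d$ such that

$$|g(x')-g(x)-\langle b(x),x'-x\rangle|\le L|x'-x|^s\qquad(x,x'\in S).$$

If $s\le1$, then $b\equiv0$. If $s>1$, then $|b(x)-b(x')|\le L|x-x'|^{s-1}$.

For $s>1$ one normally takes $b=\nabla g$. In classifier-free guidance with scale $w$ and the conditional model as reference, $g=(1-w)\log\mathbb P(c\mid x)$ up to a constant. The assumption then concerns the classifier and leaves the image distribution unrestricted.

**Assumption B (Intrinsic dimension).** $S$ has diameter at most $1$. For $0<r\le r'$, every subset of $S$ of diameter at most $r'$ can be covered by at most $A(r'/r)^k$ sets of diameter at most $r$.

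This holds with $k=d$ for every support of diameter at most $1$. It also covers compact $k$-dimensional submanifolds and many fractals. It places no condition on how mass is distributed over $S$.

## 3 Shifted Amortized Composition

### 3.1 Stage 1: Composition Cache

As in the analysis of AmCo, the anchors $x^{[1]},\dots,x^{[M]}$ are i.i.d. from $\pi$. They are independent of $(X,Z)$. The cache holds $x^{[j]}$, $g(x^{[j]})$ and $b(x^{[j]})$. For $s\le1$, all of this is in the original cache. For $s>1$, the vector $\nabla g(x^{[j]})$ is determined by the constituent densities and scores at the anchor.

### 3.2 Stage 2: Shifted Reference Correction

Define the empirical posterior $\hat\nu\propto\sum_j\varphi_\sigma(y-x^{[j]})\,\delta_{x^{[j]}}$. Set $\hat m^\pi_\sigma(y)=\hat\nu(x)$ and $\hat m^q_\sigma(y)=\hat\nu^g(x)$. The AmCo predictor is $\hat m^\pi_\sigma+\lambda(m^q_\sigma-\hat m^q_\sigma)$. We study

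$$\tilde m_\sigma(y)=\hat m^\pi_\sigma(y)+\big(m^q_\sigma-\hat m^q_\sigma\big)\big(y-\sigma^2\hat b_\sigma(y)\big),\qquad \hat b_\sigma(y)=\hat\nu(b).\tag{3}$$

This uses one reference call. For $s\le1$ it is exactly AmCo with $\lambda=1$.

To see what the shift does, let $h_v(x)=g(x)-\langle v,x\rangle$. Completing the square gives the linear-tilt identity (Moitra et al., 2026; McDonald, 2026)

$$m^q_\sigma(y-\sigma^2v)=\nu^{h_v}(x),\qquad \hat m^q_\sigma(y-\sigma^2v)=\hat\nu^{h_v}(x).\tag{4}$$

Thus the shift subtracts a local linear approximation from $g$.

### 3.3 Finite-Cache Error Analysis

Fix $\sigma>0$ and let $\delta_\sigma=\tilde m_\sigma-m^\pi_\sigma$. Choose any $\kappa\ge1$ and $U\in(0,1]$ with

$$\mathbb E\exp\frac{|X-m^\pi_\sigma(Y)|^2}{256\sigma^2}\le e^\kappa,\qquad \mathbb E\min\Big\{1,\frac{W(X,Y)}M\Big\}\le U.\tag{5}$$

The choice $\kappa=d$ is always valid, and the second expectation tends to zero as $M\to\infty$. Put $\ell=8(\kappa+\log(e/U))$. Let $R=\min_j|X-x^{[j]}|$ be the nearest-anchor distance.

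**Theorem 1 (Finite-cache error of the corrected predictor).** *There are absolute constants $c,C>0$ with the following property. Suppose Assumption A holds, $M\ge1$, and $L(\sigma\sqrt\ell)^s\le c$. Then there is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le U$ such that, almost surely, for $n\in\{0,1\}$ and $a=1+n+s$,*

$$\sigma^{n-1}|\nabla^n\delta_\sigma(Y)|\le CL\sigma^s\Big[\ell^{a/2}\xi+(R/\sigma)^a\,\mathbf 1\{R>\sigma\}\Big].\tag{6}$$

Under Assumption B, Lemma 9 allows a constant $\kappa$ and $U=\min\{1,eA/(M\sigma^k)\}$ for $\sigma\le1$. It also bounds the tail of $R$. If $k>2+2s$ and $\sigma\in[M^{-1/k},1]$ satisfies the hypothesis of Theorem 1, we obtain

$$\mathbb E|\delta_\sigma(Y)|^2\le C_{A,k,s}\,\frac{L^2\sigma^{2+2s}}{M\sigma^k}\log^{1+s}(eM\sigma^k).\tag{7}$$

We next compare (3) with the best scalar correction, in the fixed-state limit used by Anonymous (2026). For a tilt $h$, define

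$$\psi_h(x)=W(x,y)\frac{e^{h(x)}}{\nu(e^h)}\big(x-\nu^h(x)\big).$$

The limiting covariance of AmCo is $\Sigma^\lambda_\sigma=\operatorname{Var}_\pi(\psi_0-\lambda\psi_g)$.

**Theorem 2 (Improvement over the optimal scalar correction).** *Suppose Assumption A holds and $S$ is compact. For fixed $\sigma$ and $y$,*

$$\sqrt M\,\delta_\sigma(y)\Rightarrow\mathcal N(0,\tilde\Sigma_\sigma),\qquad\tilde\Sigma_\sigma=\operatorname{Var}_\pi\big(\psi_0-\psi_{h_{\nu(b)}}\big).$$

*Suppose also that $s>1$ and that $\pi$ has a bounded density, continuous and positive at $y$. As $\sigma\to0$,*

$$\operatorname{tr}\tilde\Sigma_\sigma=O(\sigma^{2+2s-d}),\qquad \min_\lambda\operatorname{tr}\Sigma^\lambda_\sigma=\Big(\frac{(d+2)\|\varphi_1\|_2^2\,|b(y)|^2}{4\,\pi(y)}+o(1)\Big)\sigma^{4-d}.$$

Wherever $b(y)\ne0$, the ratio of the two variances is therefore $O(\sigma^{2s-2})$. This holds even if an oracle chooses $\lambda$ separately at every time and state.

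### 3.4 Sampling Error Analysis

**Algorithm 1 (Stage 2).**

1. Set $\sigma_0=M^{-1/k}$, $\varepsilon=L\sigma_0^s$ and $\sigma_1=\sigma_0\max\{1,\varepsilon^{-2/k}\}$.
2. Choose an anchor uniformly and add $\mathcal N(0,\sigma_1^2I_d)$ noise.
3. From this point, solve $dy/d\sigma=(y-\bar m_\sigma(y))/\sigma$ for $\sigma$ decreasing from $\sigma_1$, where
$$\bar m_\sigma(y)=\begin{cases}\tilde m_\sigma(y),&\sigma\ge\sigma_0,\\ m^q_\sigma\big(y-\sigma^2\hat b_{\sigma_0}(y)\big),&\sigma<\sigma_0.\end{cases}$$
4. Return the limit as $\sigma\downarrow0$, or the first anchor if the limit does not exist.

For $s\le1$, step 3 runs AmCo with $\lambda=1$ and then the reference alone, as in the hand-off of Algorithm 2 of Anonymous (2026). Let $\hat\pi$ be the output law given the cache.

**Theorem 3 (Minimax-optimal amortization).**

*(a) Suppose Assumptions A and B hold with $L\ge1$ and $k>2+s$. For every $M\ge1$,*

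$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le C_{A,k,s}\min\{1,LM^{-s/k}\}.$$

*(b) Fix any $q$ whose support $S$ has diameter at most $1$ and satisfies $A_0^{-1}r^k\le q(B(x,r))\le A_0r^k$ for $x\in S$ and $0<r\le1$. Every estimator $\check\pi$ based on the cache and complete knowledge of $q$ obeys*

$$\sup_\pi\mathbb E\,\mathrm{TV}(\check\pi,\pi)\ge c_{A_0,k,s}\min\{1,LM^{-s/k}\},$$

*where the supremum is over targets satisfying Assumption A.*

Comparing the masses of disjoint balls shows that the supports in (b) satisfy Assumption B. The bounds thus match in both $L$ and $M$. The upper bound is linear in $L$, although the density ratio can vary by a factor exponential in $L$. For $s>1$, adding any linear function to $g$ leaves the bound unchanged.

### 3.5 Compositional Cost

Caching $b$ takes at most $MI$ further score evaluations. Each evaluation of $\bar m_\sigma$ takes one model call and $O(Md)$ arithmetic operations.

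For a finite-step guarantee, fix $0<\sigma_*\le\sigma_1/e$. Let $H=\log(\sigma_1/\sigma_*)$, choose an integer $T'\ge H$, and put $\vartheta=e^{-2H/T'}$. Replace steps 3 and 4 by $T'$ ancestral updates with fresh standard Gaussian vectors $Z'$:

$$y\leftarrow\vartheta y+(1-\vartheta)\bar m_\sigma(y)+\sigma\sqrt{\vartheta(1-\vartheta)}\,Z',\qquad\sigma\leftarrow\sqrt\vartheta\,\sigma.\tag{8}$$

**Corollary 4 (Finitely many calls).** *Under the hypotheses of Theorem 3(a), with $k>2+2s$, the output law $\hat\pi_*$ of (8) satisfies*

$$\mathbb E\,\mathrm{TV}(\hat\pi_*,p_{\sigma_*})\le C_{A,k,s}\big(LM^{-s/k}+H/\sqrt{T'}\big).$$

Appendix A contains all proofs.

## 4 Related Works

**Composition and tilting of diffusion models.** The cache, the reference correction and the final hand-off are due to Anonymous (2026), the closest earlier work. Moitra et al. (2026) and McDonald (2026) show that a linear tilt amounts to shifting the input of a denoiser, and Karczewski et al. (2026) use this for reward steering. We use their identity inside a control variate, with a shift estimated from the cache. Starting from a noised sample is familiar from Meng et al. (2022).

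**Monte Carlo estimation of scores.** Scarvelis et al. (2025) study closed-form empirical denoisers. Kahouli et al. (2025), Duston & Bui-Thanh (2026) and Young et al. (2026) reduce variance by combining score identities. Those identities need a differentiable target density, which Theorems 1–3 do not.

**Statistical rates.** From samples alone, the minimax total variation rate for an $s$-smooth density is $M^{-s/(2s+d)}$. Dou et al. (2024) attain it with a stochastic diffusion sampler. Cai & Li (2025) attain it up to logarithms for $s\le2$ with the probability flow, by controlling both the score and its Jacobian. Theorem 3 gives a faster rate because it uses the additional information available in amortized composition.

The exponent $s/k$ itself is the classical one for noiseless recovery. It appears for smooth densities on a cube, with freely chosen evaluation points, in Achddou et al. (2019) and Holzmüller & Bach (2023). Here it is attained by a closed-form diffusion predictor from random anchors, for a possibly rough or singular reference accessed only through its denoiser.

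## 5 Conclusion

The reference correction turns a finite cache into a minimax-optimal sampler, and one shifted call extends this from Lipschitz to twice-smooth log-ratios.

The results have limits. Assumption A is not needed for the original pointwise limit theorem. We assume exact anchors, cached values and reference predictions, and Algorithm 1 uses $(k,s,L)$. The deterministic sampler is analyzed in continuous time, and the finite-step bound concerns its stochastic counterpart. We claim no optimality for $s>2$ or $k\le2+s$. Finally, Theorem 3(b) shows that accuracy from a handful of anchors in high intrinsic dimension requires structure beyond Assumption A.

## A FINITE-CACHE ERROR ANALYSIS

### A.1 Posterior Estimates

In A.1 and A.2 all constants are absolute. We rescale to $\sigma=1$, which replaces $L$ by $L\sigma^s$. After fixing $y$, we translate so that $\nu(x)=0$, and add a constant to $g$ so that $\nu(g)=0$. Put $\Phi(x)=e^{|x|^2/256}$. In the original coordinates,

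$$\Phi(x,y)=\exp\frac{|x-m^\pi_\sigma(y)|^2}{256\sigma^2}.$$

By Jensen's inequality, $\mu(\Phi)\le e^{\rho^2}$ implies $\mu(|x|^2)\le(16\rho)^2$.

**Lemma 5 (Residual tilt).** *Let $\mu$ be a probability measure on $S$ with $\mu(\Phi),\nu(\Phi)\le e^{\rho^2}$, and let $v=\mu(b)$. For $x\in S$,*

$$|h_v(x)|\le2L(|x|+32\rho)^s,\qquad\text{and, if }s>1,\quad|b(x)-v|\le L(|x|+16\rho)^{s-1}.$$

*Proof.* The second bound follows from Assumption A and Jensen's inequality. For the first, write

$$h_v(x)-h_v(x')=\big[g(x)-g(x')-\langle b(x'),x-x'\rangle\big]+\langle b(x')-v,x-x'\rangle.$$

The last term vanishes if $s\le1$. In either case the modulus is at most $2L(|x|+|x'|+16\rho)^s$. Average over $x'\sim\nu$, using $\nu(h_v)=0$, $s\le2$ and Minkowski's inequality in $L^2(\nu)$. □

**Lemma 6 (Effect of a tilt).** *Suppose $\mu(\Phi)\le e^{\rho^2}$ with $\rho\ge1$. Suppose $|h(x)|\le2L(|x|+32\rho)^s+w|x|$ holds $\mu$-almost everywhere, with $L\le c$ and $w\ge0$. Put $\tau=\rho+w$. Then $\mu^h(|x|^2)\le C\tau^2$ and*

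$$|\mu^h(x)-\mu(x)|\le C(L\tau^s+w\tau)\tau,\qquad|\operatorname{Cov}\mu^h-\operatorname{Cov}\mu|\le C(L\tau^s+w\tau)\tau^2.$$

*Proof.* For small $c$ we have $|h|\le|x|^2/512+C\tau^2$. For $\theta\in[0,1]$, Jensen's inequality gives $\mu(e^{\theta h})\ge e^{-C\tau^2}$. Hence $\mu^{\theta h}(e^{|x|^2/512})\le e^{C\tau^2}$, and so $\mu^{\theta h}(|x|^p)\le C_p\tau^p$ for every $p>0$.

The $\theta$-derivatives of the mean and covariance of $\mu^{\theta h}$ are the centered mixed moments of $(x,h)$ and $(x,x,h)$. Bound these by Hölder's inequality and integrate over $\theta$. □

From now until the end of A.2, let $\rho^2=\max\{1,\log\nu(\Phi),\log\hat\nu(\Phi)\}$. The next lemma uses the exchangeability argument familiar from particle MCMC (Andrieu et al., 2010).

**Lemma 7 (Radius of the empirical posterior).** *At $y=Y$ we have $\rho^2\le\Lambda+2R^2$, where $\Lambda\ge1$ and $\mathbb Ee^{\Lambda/2}\le Ce^{\kappa/2}$.*

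*Proof.* Add $x^{[0]}=X$ to the cache, and let $\nu^+$ be the resulting empirical posterior. Since $\nu^+$ is symmetric in the $M+1$ points,

$$\mathbb E\,\nu^+(\Phi)=\int\mathbb E\Big[\frac1{M+1}\sum_{j=0}^M\varphi_1(y-x^{[j]})\,\nu^+(\Phi)\Big]dy=\int\mathbb E\Big[\frac1{M+1}\sum_{j=0}^M\varphi_1(y-x^{[j]})\Phi(x^{[j]},y)\Big]dy.$$

This equals $\mathbb E\Phi(X,Y)=\mathbb E\nu(\Phi)\le e^\kappa$.

Let $x^*$ be the anchor nearest to $X$. Write $\langle Z,X-x^*\rangle=R\zeta$ with $\zeta\sim\mathcal N(0,1)$. Then

$$\hat\nu(\Phi)\le\nu^+(\Phi)\Big(1+\frac{\varphi_1(Y-X)}{\varphi_1(Y-x^*)}\Big)=\nu^+(\Phi)\big(1+e^{R^2/2+R\zeta}\big).$$

Since $R\zeta\le R^2+\zeta^2/4$, we may take $\Lambda=1+\log(\nu(\Phi)+\nu^+(\Phi))+\zeta^2/4$. The exponential moment follows from Cauchy–Schwarz. □

We truncate the weights as in Chatterjee & Diaconis (2018). Define

$$Q(f)=\frac1M\sum_jW(x^{[j]},y)f(x^{[j]}),\qquad U_y=\nu(\min\{1,W/M\}).$$

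Note that $\mathbb EU_Y\le U$.

**Lemma 8 (Self-normalized averages).** *Fix $y$ and a deterministic function $f$ into a Euclidean space, with $|f|\le1$. Then*

$$\mathbb E\min\{1,|Q(f)-\nu(f)|^2\}\le4U_y,\qquad\mathbb E|\hat\nu(f)-\nu(f)|^2\le CU_y.$$

*Proof.* Split $Q(f)-\nu(f)=E_1+E_2$ into the centered contributions of $\{W\le M\}$ and $\{W>M\}$. Then

$$\mathbb E|E_1|^2\le\nu\big((W/M)\mathbf 1\{W\le M\}\big),\qquad\mathbb E|E_2|\le2\nu(W>M).$$

The first claim follows from $\min\{1,|E_1+E_2|^2\}\le2|E_1|^2+2|E_2|$. For the second, the quantity

$$\hat\nu(f)-\nu(f)=Q(f)-\nu(f)+\hat\nu(f)(1-Q(1))$$

has norm at most $2$. Apply the first claim to $f$ and to $1$. □

### A.2 Proof of Theorem 1

Write $\bar b=\nu(b)$, $\hat b=\hat\nu(b)$ and $\hat h=h_{\hat b}$. By (4) and the chain rule,

$$\delta=[\nu^{\hat h}(x)-\nu(x)]-[\hat\nu^{\hat h}(x)-\hat\nu(x)],\tag{9}$$

$$\nabla\delta=[\operatorname{Cov}\nu^{\hat h}-\operatorname{Cov}\nu]-[\operatorname{Cov}\hat\nu^{\hat h}-\operatorname{Cov}\hat\nu]-(\operatorname{Cov}\nu^{\hat h}-\operatorname{Cov}\hat\nu^{\hat h})\nabla\hat b.\tag{10}$$

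Here $\nabla\hat b=\operatorname{Cov}_{\hat\nu}(b,x)$. Lemma 5 and Cauchy–Schwarz give $|\nabla\hat b|\le CL\rho^s$. Let $G=\{\rho^2\le\ell\}$.

**Outside $G$.** Apply Lemmas 5 and 6 to $\nu$ and $\hat\nu$ with $w=0$. By (9) and (10), $|\nabla^n\delta|\le CL\rho^a$.

On $G^c$, Lemma 7 gives either $\Lambda\ge\rho^2/2>\ell/2$ or $R\ge\rho/2>1$. As $a\le4$,

$$|\nabla^n\delta|\,\mathbf 1_{G^c}\le CL\big[\Lambda^2\mathbf 1\{\Lambda>\ell/2\}+R^a\mathbf 1\{R>1\}\big].\tag{11}$$

Moreover,

$$\mathbb E[\Lambda^4\mathbf 1\{\Lambda>\ell/2\}]\le Ce^{-\ell/8}\,\mathbb Ee^{\Lambda/2}\le CU.\tag{12}$$

**On $G$: reduction to one empirical average.** Fix $y$ with $\nu(\Phi)\le e^\ell$; otherwise $G$ cannot occur. Put $r^2=512\ell$ and $\eta=Lr^s\le512c$. On $G$, Lemma 5 and the fact that $h_v$ is affine in $v$ give

$$|h_v(x)|\le C\eta(1+|x|^2/r^2)\quad\text{for all }v\text{ on the segment }[\bar b,\hat b].\tag{13}$$

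For $v=\bar b$, this holds regardless of the cache. Define

$$\Theta(x)=\Big(\frac xr,\frac{xx^\top}{r^2}\Big),\qquad K=\frac{e^{h_{\bar b}}-1}{\eta},\qquad f=\Big(\Theta,\;K,\;K\Theta,\;\frac r\eta(b-\bar b)\Big).$$

The function $f$ does not depend on the cache. For small $c$, (13) and Lemma 5 give $|f(x)|\le Ce^{|x|^2/r^2}$.

Let $\mu$ denote either $\nu$ or $\hat\nu$. On $G$,

$$\mu(e^{|x|^2/r^2})\le\mu(\Phi)^{256/r^2}\le e^{1/2},\qquad\mu(|f|\mathbf 1\{|x|>r\})\le Ce^{1-2\ell}\mu(\Phi)\le CU.\tag{14}$$

Set $\xi_0=|\hat\nu(f)-\nu(f)|\mathbf 1_G$. Then $\xi_0\le C$. Apply Lemma 8 to $f\mathbf 1\{|x|\le r\}$, use (14) for the remainder, and average over $Y$. This gives

$$\mathbb E\xi_0^2\le CU.\tag{15}$$

**On $G$: cancellation.** Let $\Delta_\mu(v)=\mu^{h_v}(\Theta)-\mu(\Theta)$. We have the exact identity

$$\Delta_\mu(\bar b)=\eta\,\frac{\mu(K\Theta)-\mu(K)\mu(\Theta)}{1+\eta\mu(K)}.$$

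By (14), all these averages are bounded, and the denominator is at least $1/2$ for small $c$. Thus $|\Delta_\mu(\bar b)|\le C\eta$ and $|\Delta_{\hat\nu}(\bar b)-\Delta_\nu(\bar b)|\le C\eta\xi_0$.

The derivative of $\Delta_\mu$ in $v$ is $-\operatorname{Cov}_{\mu^{h_v}}(\Theta,x)$. By (13) and (14), its norm on $[\bar b,\hat b]$ is at most $Cr$. Also $|\hat b-\bar b|\le\eta\xi_0/r$. Hence, writing $\Delta=\Delta_\nu(\hat b)$ and $\hat\Delta=\Delta_{\hat\nu}(\hat b)$,

$$|\Delta|+|\hat\Delta|\le C\eta,\qquad|\hat\Delta-\Delta|\le C\eta\xi_0.$$

By (9), $|\delta|\le Cr\eta\xi_0$.

For the Jacobian, note that $\operatorname{Cov}\mu=r^2\Gamma(\mu(\Theta))$ with $\Gamma(z,V)=V-zz^\top$, and likewise for the tilted measures. The first two derivatives of $\Gamma$ are bounded on bounded sets, independently of $d$. The difference of the two brackets in (10) therefore has norm at most

$$Cr^2\big(|\hat\Delta-\Delta|+|\Delta|\,|\hat\nu(\Theta)-\nu(\Theta)|\big)\le Cr^2\eta\xi_0.$$

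The two factors of the last term of (10) have norms at most $Cr^2\xi_0$ and $C\eta$. Altogether, on $G$,

$$|\nabla^n\delta|\le Cr^{1+n}\eta\xi_0\le CL\ell^{a/2}\xi_0.$$

Combine this with (11), and let $\xi$ be a small absolute multiple of $\xi_0+\Lambda^2\mathbf 1\{\Lambda>\ell/2\}$. By (12) and (15), $\mathbb E\xi^2\le U$. Undoing the scaling proves (6). □

### A.3 Proof of Theorem 2

Let $E_M(v)=\hat\nu^{h_v}(x)-\nu^{h_v}(x)$, so that $\delta=\hat\nu(x)-\nu(x)-E_M(\hat b)$. The derivative of $E_M$ is a difference of covariances. Since $S$ is compact, the uniform law of large numbers makes it tend to zero uniformly on bounded sets. As $\hat b-\bar b=O_p(M^{-1/2})$, we get $E_M(\hat b)=E_M(\bar b)+o_p(M^{-1/2})$. Linearizing the two ratios gives

$$\delta=\frac1M\sum_j(\psi_0-\psi_{h_{\bar b}})(x^{[j]})+o_p(M^{-1/2}).$$

The summands are bounded and centered, which proves the Gaussian limit.

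For the small-noise claims, substitute $x=y+\sigma z$. We have $p_\sigma(y)\to\pi(y)$. The density of $z$ under $\nu$ is $\varphi_1(z)\pi(y+\sigma z)/p_\sigma(y)$. It converges pointwise to $\varphi_1$ and is at most $C\varphi_1$. Put

$$e_h=\frac{e^h}{\nu(e^h)},\qquad P=z-\nu(z),\qquad D_h=(e_h-1)P-e_h\,\nu\big((e_h-1)z\big).$$

Then $\psi_h=\sigma W(P+D_h)$. With $\|f\|_\sigma^2=p_\sigma(y)^{-2}\int|f|^2\varphi_1^2\,\pi(y+\sigma z)\,dz$,

$$\operatorname{tr}\tilde\Sigma_\sigma=\sigma^{2-d}\|D_{h_{\bar b}}\|_\sigma^2,\qquad\operatorname{tr}\Sigma^\lambda_\sigma=\sigma^{2-d}\|(1-\lambda)(P+D_g)-D_g\|_\sigma^2.$$

Since $|\bar b-b(y)|\le C\sigma^{s-1}$, we have $|h_{\bar b}(x)-h_{\bar b}(y)|\le C\sigma^s(1+|z|^2)$. For small $\sigma$ this gives $|D_{h_{\bar b}}|\le C\sigma^se^{|z|^2/4}$, which proves the bound on $\operatorname{tr}\tilde\Sigma_\sigma$.

Similarly, $|D_g|\le C\sigma e^{|z|^2/4}$ and $(e_g-1)/\sigma\to\langle b(y),z\rangle$. Hence

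$$D_g/\sigma\to\langle b(y),z\rangle z-b(y),\qquad P+D_g\to z.$$

The first limit is even and the second is odd, so they are orthogonal in $L^2(\varphi_1^2)$. Minimizing over $\lambda$ projects $D_g$ onto the orthogonal complement of $P+D_g$. Dominated convergence now gives

$$\sigma^{d-4}\min_\lambda\operatorname{tr}\Sigma^\lambda_\sigma\to\frac1{\pi(y)}\int|\langle b(y),z\rangle z-b(y)|^2\varphi_1^2\,dz.$$

Because $\varphi_1^2/\|\varphi_1\|_2^2$ is the $\mathcal N(0,I_d/2)$ density, the integral equals $\frac{d+2}4\|\varphi_1\|_2^2|b(y)|^2$. □

### A.4 Intrinsic Dimension and the Data Endpoint

Constants may now depend on $(A,k,s)$, and $\delta_\sigma$ denotes $\bar m_\sigma-m^\pi_\sigma$.

**Lemma 9 (Geometry).** *The choice $\kappa=d$ is always valid in (5). Under Assumption B one may take $\kappa=\kappa(A,k)$ for all $\sigma$, and*

$$\mathbb EW(X,Y)\le eA\sigma^{-k}\quad(\sigma\le1),\qquad\mathbb P(R>r)\le\frac A{Mr^k}\quad(r>0).$$

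*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $Y$. For any function $P=P(Y)$, Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\Phi(X,Y)\le\mathbb Ee^{|X-X'|^2/(256\sigma^2)}\le\mathbb Ee^{|X-P|^2/(64\sigma^2)}.$$

Taking $P=Y$ proves the first claim.

Under Assumption B, rescale to $\sigma=1$ and take a maximal subset of $S$ with mutual distances greater than $1$. Let $P$ be its point nearest to $Y$. Given $X$, choose a point $x_0$ of this net within distance $1$ of $X$. A net point $x$ at distance $r$ from $x_0$ can equal $P$ only if $\langle Z,x-x_0\rangle\ge r(r/2-1)$. This has probability at most $e^{1/2-r^2/16}$. Since $|X-x|^2\le2r^2+2$,

$$\mathbb E\big[e^{|X-P|^2/64}\mid X\big]\le2\sum_xe^{-|x-x_0|^2/32}\le2\sum_{j\ge1}A(2j)^ke^{-(j-1)^2/32}.$$

For the remaining claims, return to the original scale. Partition $S$ into at most $A\sigma^{-k}$ Borel cells of diameter at most $\sigma$, and discard null cells. For $x$ in a cell $B$, Jensen's inequality gives

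$$\int\frac{\varphi_\sigma(y-x)^2}{p_\sigma(y)}\,dy\le\frac1{\pi(B)}\int e^{|x-x'|^2/\sigma^2}\,\pi(dx'\mid B)\le\frac e{\pi(B)}.$$

Integrating in $x$ bounds $\mathbb EW$. With cells of diameter at most $r\le1$,

$$\mathbb P(R>r)\le\sum_B\pi(B)(1-\pi(B))^M\le Ar^{-k}/M.$$

For $r>1$ the probability is zero. □

Integrating this tail gives, for $0<p<k$,

$$\mathbb E\big[(R/\sigma)^p\mathbf 1\{R>\sigma\}\big]\le\frac{Ak}{k-p}(\sigma_0/\sigma)^k.\tag{16}$$

**Lemma 10 (Below the cache resolution).** *Suppose Assumptions A and B hold, $\varepsilon\le c$ and $\sigma<\sigma_0$. There is $\Xi\ge1$ with $\mathbb E\,\Xi^8\le C$ such that, for $n\in\{0,1\}$,*

$$\sigma^{n-1}|\nabla^n\delta_\sigma(Y)|\le C\varepsilon(\sigma/\sigma_0)^{\min(s,1)}(\Xi+R/\sigma_0)^{1+n+s}.$$

*Proof.* Rescale to $\sigma_0=1$, so that $L=\varepsilon$. Let $\mu$ be the empirical posterior at noise level $1$, evaluated at $Y=X+\sigma Z$. Let $\nu$ and $\Phi$ refer to level $\sigma$. Put

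$$v=\mu(b),\qquad t^2=\mu(|x-X|^2),\qquad\rho^2=\max\{1,\log\nu(\Phi),\log\Phi(X,Y)\}.$$

If $s\le1$, then $v=\nu(b)=0$ and $\nabla v=0$. Otherwise, comparison with $b(X)$ gives

$$|v-\nu(b)|\le CL(\rho+t)^{s-1},\qquad|\nabla v|=|\operatorname{Cov}_\mu(b,x)|\le Lt^s.$$

By (4),

$$\delta_\sigma=\nu^{h_v}(x)-\nu(x),\qquad\nabla\delta_\sigma=\sigma^{-2}(\operatorname{Cov}\nu^{h_v}-\operatorname{Cov}\nu)-(\operatorname{Cov}\nu^{h_v})\nabla v.$$

In units of $\sigma$, apply Lemma 5 to $h_{\nu(b)}$. Then apply Lemma 6 to $h_v$, with smoothness constant $L\sigma^s$ and $w=\sigma|v-\nu(b)|$. Here $\tau\le C(\rho+t)$, so

$$\sigma^{n-1}|\nabla^n\delta_\sigma|\le CL\sigma^{\min(s,1)}(\rho+t)^{1+n+s}.$$

Since $\mathbb Ee^{\rho^2}\le C$, it remains to bound $t$.

For a positive function $f$, define the convex function

$$N_f(z)=\log\sum_jf(x^{[j]})\exp\big(\langle z,x^{[j]}-X\rangle-|x^{[j]}-X|^2/2\big).$$

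Then $\log\mu(f)=N_f(\sigma Z)-N_1(\sigma Z)$. Set $Z_1=\sigma Z+\sqrt{1-\sigma^2}Z'$ for an independent standard Gaussian $Z'$, and let $\mathbb E'$ integrate only $Z'$. Jensen's inequality gives $N_f(\sigma Z)\le\mathbb E'N_f(Z_1)$. The supporting hyperplane at $Z_1$ and Gaussian integration by parts give

$$N_1(\sigma Z)\ge\mathbb E'N_1(Z_1)-(1-\sigma^2)\,\mathbb E'\operatorname{tr}\nabla^2N_1(Z_1).$$

Let $\rho_1,\Phi_1,\Lambda_1$ be the quantities of Lemma 7 at level $1$ and state $X+Z_1$. The Hessian above is the empirical posterior covariance there, so its trace is at most $256\rho_1^2$. Take $f(x)=e^{|x-X|^2/512}\le\Phi_1(x)\Phi_1(X)$. Then

$$\frac{t^2}{512}\le\log\mu(f)\le\mathbb E'\big[257\rho_1^2+\log\Phi_1(X)\big]\le\mathbb E'\big[257\Lambda_1+\log\Phi_1(X)\big]+514R^2.$$

The last conditional expectation has bounded fourth moment by Lemma 7 and (5). Let $\Xi$ be its square root plus $\rho$. □

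### A.5 Proof of Theorem 3

**Upper bound.** We may assume $\varepsilon$ is smaller than a constant depending on $(A,k,s)$, since otherwise the claim is trivial. We have $k>2+s\ge2s$ and $L\ge1$, so $\sigma_1\le1$.

Write $u=\sigma/\sigma_0$. On $[\sigma_0,\sigma_1]$, Lemma 9 permits $U=\min\{1,eAu^{-k}\}$, and then $\ell\le C\log(eu)$. Thus

$$L(\sigma\sqrt\ell)^s\le C\varepsilon^{1-2s/k}\log(e/\varepsilon)\le c,$$

and Theorem 1 applies. Define

$$\mathcal E(\sigma)=\mathbb E\Big[\big(\mathbb E_Z[\sigma^{-2}|\delta_\sigma(Y)|^2+|\nabla\delta_\sigma(Y)|^2]\big)^{1/2}\Big].$$

The distance $R$ does not depend on $Z$. Hence Theorem 1, Lemma 10 and (16) with $p=2+s$ give

$$\mathcal E(\sigma)\le C\varepsilon\begin{cases}u^{s-k/2}\log^2(eu),&u\ge1,\\u^{\min(s,1)},&u<1,\end{cases}\qquad\text{so}\quad\int_0^{\sigma_1}\mathcal E(\sigma)\frac{d\sigma}\sigma\le C\varepsilon.\tag{17}$$

We use the second-order Stein identity (see Bellec & Zhang, 2021). If $V:\mathbb R^d\to\mathbb R^d$ is $C^1$ and $V,\nabla V$ are bounded, then

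$$\mathbb E\big(\operatorname{div}V(Z)-\langle Z,V(Z)\rangle\big)^2=\mathbb E|V(Z)|^2+\mathbb E\operatorname{tr}\big[(\nabla V(Z))^2\big].$$

The trace is at most $|\nabla V(Z)|^2$. Apply the identity to $V(z)=\delta_\sigma(X+\sigma z)/\sigma$, conditionally on $X$ and the cache. This gives

$$\mathbb E\|\operatorname{div}(p_\sigma\delta_\sigma)\|_1\le\mathbb E\big|\operatorname{div}\delta_\sigma(Y)-\langle Z,\delta_\sigma(Y)\rangle/\sigma\big|\le\mathcal E(\sigma).\tag{18}$$

Next we compare densities along characteristics, as in Huang et al. (2024). Since $S$ is compact, $\bar m_\sigma$ is bounded and smooth in $y$, with bounded Jacobian for $\sigma$ away from zero. Its flow $\Psi_\sigma$, started at $\sigma_1$, is therefore a diffeomorphism for each $\sigma>0$. Put $f_\sigma=(p_\sigma\circ\Psi_\sigma)\det\nabla\Psi_\sigma$. The continuity equation for $p_\sigma$ yields, for $\sigma\ne\sigma_0$,

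$$\partial_\sigma f_\sigma=-\sigma^{-1}\big[\operatorname{div}(p_\sigma\delta_\sigma)\circ\Psi_\sigma\big]\det\nabla\Psi_\sigma.$$

By (17) and (18), $J=\int_0^{\sigma_1}\|\partial_\sigma f_\sigma\|_1\,d\sigma$ satisfies $\mathbb EJ\le C\varepsilon$. For almost every cache, $f_\sigma$ therefore converges almost everywhere and in $L^1$ to a density $f_0$, with $\|f_0-p_{\sigma_1}\|_1\le J$.

To pass to the endpoint, note that

$$\mathbb E\int_0^{\sigma_1}\!\!\int f_\sigma|\partial_\sigma\Psi_\sigma|\,dy\,d\sigma=\int_0^{\sigma_1}\frac{\mathbb E|Y-\bar m_\sigma(Y)|}{\sigma}\,d\sigma\le\int_0^{\sigma_1}\big(\sqrt d+\mathcal E(\sigma)\big)d\sigma<\infty.$$

Where $f_\sigma(y)\to f_0(y)>0$, positivity and continuity give $\inf_\sigma f_\sigma(y)>0$. Hence $f_0$-almost every trajectory has finite length and converges. The map $\Psi_\sigma$ sends $f_\sigma$ to $p_\sigma$, and $p_\sigma\Rightarrow\pi$. So the output map sends $f_0$ to $\pi$.

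The sampler starts from the density $Q(1)\,p_{\sigma_1}$, with $Q$ taken at level $\sigma_1$. By data processing and Lemma 8,

$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\mathbb E(1-Q(1))_++\tfrac12\mathbb EJ\le2\sqrt{eA}\,(\sigma_0/\sigma_1)^{k/2}+C\varepsilon\le C\varepsilon.\tag{19}$$

**Lower bound.** We use Assouad's method (Tsybakov, 2009). Constants here depend on $(A_0,k,s)$. Put $r=c_1M^{-1/k}$ with $c_1$ small. A maximal $4r$-separated subset of $S$ has at least $1/(A_0(4r)^k)\ge2M$ points. Select $z_1,\dots,z_{2M}$ among them.

Let $\chi$ be a fixed smooth radial bump with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Set $\chi_j(x)=\chi((x-z_j)/r)$ and

$$\phi_j=r^k\Big(\frac{\chi_{2j-1}}{q(\chi_{2j-1})}-\frac{\chi_{2j}}{q(\chi_{2j})}\Big),\qquad j=1,\dots,M.$$

These functions have disjoint supports $B_j$. They satisfy $q(\phi_j)=0$ and $q(|\phi_j|)=2r^k$, and $q(B_j)\le2A_0r^k\le1/(2M)$. For $\omega\in\{\pm1\}^M$, define

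$$\pi_\omega=\Big(1+\eta\sum_j\omega_j\phi_j\Big)q,\qquad g_\omega=-\log\Big(1+\eta\sum_j\omega_j\phi_j\Big),\qquad\eta=c_2\min\{1,Lr^s\}.$$

For small $c_2$, each $\pi_\omega$ is a probability measure. The derivatives of $g_\omega$ of order $n=0,1,2$ have operator norm at most $C\eta r^{-n}$. Treating distances above and below $r$ separately verifies Assumption A with constant $C\eta r^{-s}\le L$, where $b=\nabla g_\omega$ if $s>1$.

Since $\pi_\omega(B_j)=q(B_j)$, no anchor falls in $B_j$ with probability at least $1/2$. The law of the cache restricted to that event does not depend on $\omega_j$. If $\omega$ and $\omega'$ differ only at $j$, then

$$|\check\pi-\pi_\omega|(B_j)+|\check\pi-\pi_{\omega'}|(B_j)\ge4\eta r^k.$$

Averaging over uniform $\omega$ gives $\mathbb E|\check\pi-\pi_\omega|(B_j)\ge\eta r^k$. Summing over $j$, the Bayes risk is at least $M\eta r^k/2\ge c\min\{1,LM^{-s/k}\}$. □

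### A.6 Proof of Corollary 4

The discretization argument is the standard one from stochastic localization (Benton et al., 2024; see also Aghapour & Bayraktar, 2026). We may again assume $\varepsilon$ is small.

Put $\tau=\vartheta^{-1}-1\le CH/T'$ and $\gamma_j=\sigma_1^{-2}(1+\tau)^j$. Let $\theta_\gamma=\gamma X+B_\gamma$, where $B$ is an independent Brownian motion. In its own filtration, $\theta$ is a unit-noise diffusion whose drift is the bounded martingale $m_\gamma=\mathbb E[X\mid\theta_\gamma]$. In the variable $y=\theta/\gamma$, the update (8) replaces this drift on $[\gamma_j,\gamma_{j+1}]$ by the value of $\bar m$ at the left endpoint.

Let $e_j=\mathbb E|X-m_{\gamma_j}|^2\le256\kappa/\gamma_j$. Start both processes from $p_{\sigma_1}$. Girsanov's theorem and orthogonality of martingale increments bound the expected KL divergence by

$$\frac12\sum_{j<T'}\tau\gamma_j(e_j-e_{j+1})+\frac12\sum_{j<T'}\tau\gamma_j\,\mathbb E\big|\delta_{\gamma_j^{-1/2}}(\theta_{\gamma_j}/\gamma_j)\big|^2.$$

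Summation by parts bounds the first sum by $256\kappa\tau(1+\tau T')\le CH^2/T'$.

For the second sum, use (7), Lemma 10 and (16) with $p=2+2s$. They bound $\sigma^{-2}\mathbb E|\delta_\sigma(Y)|^2$ by $C\varepsilon^2u^{2s-k}\log^3(eu)$ for $u\ge1$, and by $C\varepsilon^2u^{2\min(s,1)}$ for $u<1$. The grid has spacing comparable to $\tau$ in $\log u$, so this sum is at most $C\varepsilon^2$.

Pinsker's inequality and the initialization bound in (19) complete the proof. □
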